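# Distribution-free causal discovery for linear structural equation models with equal error spreads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the directed acyclic graph (DAG) of a linear structural equation model whose errors are independent and have equal spread. Every location-invariant, scale-equivariant measure of spread identifies the DAG. The standard deviation, which gives the usual equal-variance model, does not permit uniformly consistent recovery over all error laws, even for two variables. We prove that the interquartile range and the median absolute deviation do. If the errors share a positive value of either, then $O\{\max(\beta^{-4},\tau\beta^{-2})\,d\log(ep/d)\}$ observations suffice, with no other condition on the error laws. Here $p$ is the number of variables, $d$ bounds the in-degrees, $\beta\le1$ bounds the magnitudes of non-zero coefficients from below, and $\tau-1$ bounds the sum of squared coefficients leaving a node. This matches the bound known for Gaussian errors and is optimal up to a factor $d$ when $d\ge2$, $\tau\ge5$ and $p\ge15$. We also characterise the measures of spread for which identification is stable. The main tool is a second-order stability theorem for the Darmois–Skitovich characterisation of the normal law. Our method is an exhaustive search, and the results concern sample size rather than computation.

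## 1 Introduction

Causal discovery asks which variables act on which when only observational data are available. If the causal structure is a directed acyclic graph (DAG), conditional independences determine it at best up to Markov equivalence. Under faithfulness alone, they also do not yield uniformly consistent conclusions (Robins et al., 2003).

For a linear structural equation model (SEM) with independent errors, two classical assumptions identify the whole DAG; see Ni (2026) for a review. One is that the errors are non-Gaussian (Shimizu et al., 2006). The other is that they have equal variances (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014; Chen et al., 2019). The second assumption leaves the shapes of the error laws free. Chaudhuri et al. (2025) exploit this to show that a Gaussian working posterior selects the true DAG consistently, for fixed dimension and fixed, possibly non-Gaussian, error laws. They suggest a high-dimensional extension under sparsity and tail conditions.

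The finite-sample guarantees that we know of all restrict the error laws. Under equal variances, they assume Gaussian errors or bound tails or higher moments (Ghoshal and Honorio, 2018; Chen et al., 2019; Gao et al., 2022; Daskalakis et al., 2025). In the non-Gaussian case, Wang and Drton (2020) use higher moments. For heavy tails, Gnecco et al. (2021) prove consistency under regular variation, and Leyder et al. (2023) propose robust regression. Under equal variances some restriction is unavoidable, as Example 2 shows.

We show that the obstacle is the choice of the variance as the measure of spread. Equality of any measure of spread identifies the DAG (Theorem 1). For the interquartile range (IQR) or the median absolute deviation (MAD), the sample size that Daskalakis et al. (2025) obtained for Gaussian errors suffices for all error laws with a common positive spread, under the same conditions on the coefficients (Theorem 3). The errors may have different shapes, atoms and no moments. Theorem 4 characterises the measures that give stable identification. Theorem 5 joins the two classical assumptions: if the spreads are comparable, only the nearly Gaussian errors need equal spreads.

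Equal-variance arguments rely on the fact that adding independent noise increases the variance. This is false for the IQR. We prove instead that adding noise increases the spread whenever the sum looks like an independent component of the data. Theorem 2 provides this with the precision needed for weak edges.

**Notations.** Let $[p]=\{1,\dots,p\}$. For a random variable $Z$, we write $F_Z$ for its distribution function, $Z'$ for an independent copy, and $Q(Z,h)=\sup_t{\sf P}(t\le Z\le t+h)$. Quantiles are $F^{-1}(t)=\inf\{z:F(z)\ge t\}$, and $d_K$ is the Kolmogorov distance. The variable $N$ is standard normal, with distribution function $\Phi$ and density $\varphi$. A linear form is *$k$-sparse* if it has at most $k$ non-zero coefficients. A *wedge* is an intersection of two half-spaces, each open or closed.

## 2 Structural causal model

Let $X=(X_1,\dots,X_p)^{\sf T}$ satisfy
$$X_j=\sum_{k\in{\rm pa}^*(j)}B_{jk}X_k+\epsilon_j,\qquad j\in[p],\tag{1}$$
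where the errors are independent, ${\rm pa}^*(j)$ is the parent set of $j$ in a DAG $\gamma^*$, and $B_{jk}\neq0$ exactly when $k\in{\rm pa}^*(j)$. The data $D_n$ are $n$ independent copies of $X$.

Let $\mathcal F$ be a class of non-degenerate laws that contains $\Phi$ and is closed under increasing affine maps. A *measure of spread* is a map $s:\mathcal F\to(0,\infty)$ with $s(aZ+b)=a\,s(Z)$ for $a>0$; compare Bickel and Lehmann (1979). For the standard deviation, the IQR and the MAD, we take $\mathcal F$ to be all laws at which the measure is positive and finite. We assume that the error laws lie in $\mathcal F$ and that
$$s(\epsilon_1)=\dots=s(\epsilon_p).\tag{2}$$
The common value is unknown. For instance, identically distributed errors with any continuous law satisfy (2) for the IQR.

**Example 1.** Let $\epsilon_1$ be uniform on $[-2,2]$ and $\epsilon_2$ uniform on $\{-1,0,1\}$. Both have IQR $2$. If $X_1=\epsilon_1$ and $X_2=X_1/4+\epsilon_2$, then $X_2$ is uniform on $[-3/2,3/2]$ and has IQR $3/2$. Thus the effect is less spread out than its cause.

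Sorting by spread therefore fails, but identifiability does not.

**Theorem 1.** *For every measure of spread, two models satisfying (1) and (2) that give the same law of $X$ have the same coefficient matrix.*

All proofs are in the Appendix. Theorem 1 is a short consequence of the Darmois–Skitovich theorem, in the spirit of Hoyer et al. (2008). The measures differ sharply, however, in what they allow with finitely many observations.

**Example 2.** Let $X_1=N_1$ and $X_2=X_1+N_2$, with independent standard normal errors. The same law is generated by $X_2=\sqrt2N_2$ and $X_1=X_2/2+N_1/\sqrt2$. In the second representation, replace the law of $N_1$ by
$$(1-1/m)\,{\rm N}(0,1)+(1/m)\,{\rm N}(0,3m+1),$$
which has variance $4$. Both errors now have variance $2$, and the law of $X$ has moved by at most $1/m$ in total variation. Letting $m\to\infty$ shows that, for every $n$, every procedure has worst-case error probability at least $1/2$ over equal-variance models, even with coefficients in $[1/2,1]$. This is the argument of Bahadur and Savage (1956).

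To obtain uniform guarantees, we need a quantitative form of Theorem 1. Define
$$v(Z)=1-{\sf E}\,e^{-(Z-Z')^2/2},\qquad {\rm dep}(Y,Z)=\sup_A\big|{\sf P}_{(Y,Z)}(A)-({\sf P}_Y\otimes{\sf P}_Z)(A)\big|,$$
where $A$ ranges over the wedges of $\mathbb R^2$. The quantity $v$ is a truncated variance.

**Theorem 2.** *For each $m$, let $\xi_m$ and $W_m$ be independent, let $U_m=\xi_m+W_m$ and $v_m=v(W_m)>0$, and let $\lambda_m\in\mathbb R$. Suppose that*
$$\inf_m v(\xi_m)>0,\qquad \sup_m v(U_m)<1,\qquad {\rm dep}(U_m,W_m-\lambda_mU_m)=o(v_m).$$
*Then the following hold along a subsequence.*

*(i) If $\inf_mv_m>0$, then $\xi_m$ and $W_m$, suitably centred, converge weakly to non-degenerate normal laws.*

*(ii) If $v_m\to0$, then $\lambda_m\asymp v_m$, and there are constants $\sigma>0$, $a_m$ and $b_m$ such that*
$$x_m=(\xi_m-a_m)/\sigma,\qquad u_m=\sqrt{1-\lambda_m}\,(U_m-b_m)/\sigma$$
*converge weakly to $N$. For each $R$ there are distribution functions $H_m$, absolutely continuous on $[-R,R]$, such that uniformly on that interval*
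$$H_m'\to\varphi,\qquad F_{x_m}-H_m=o(v_m),\qquad F_{u_m}-H_m=o(v_m).$$

Classical stability results, such as that of Gabovich (1981), bound the distance to a normal law. Part (ii) instead compares $U_m$ with $\xi_m$ as one summand becomes negligible. It says that adding $W_m$ acts as a shift and a dilation, up to an error of smaller order than the dilation. It does not assert that either variable is within $o(v_m)$ of a normal law.

## 3 Proposed method

In the spirit of Hampel (1971), call $s$ *robust* if it satisfies two conditions.

**(R1)** For some $L\ge1$, every $Z$ with $s(Z)=1$ has $Q(Z,L)\ge1/L$ and $Q(Z,1/L)\le1-1/L$.

**(R2)** If $F_m\in\mathcal F$ converges weakly to $\Phi$, then $s(F_m)\to s(\Phi)$.

Call $s$ *regular* if it satisfies (R1) and the following Lipschitz strengthening of (R2).

**(R3)** There is $L\ge1$ with the following property. Let $F,G\in\mathcal F$, and let $H$ be a distribution function that is absolutely continuous on $[-L,L]$. If $|H-\Phi|,|H'-\varphi|\le1/L$ and $|F-H|,|G-H|\le\varepsilon\le1/L$ on that interval, then $|s(F)-s(G)|\le L\varepsilon$.

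These are conditions on the functional, not on the error laws. No continuity is required away from the normal law.

**Lemma 1.** *The IQR and the MAD are regular.*

The method takes an in-degree bound $d\in[p]$, a tolerance $\delta$, and a law $\hat{\sf P}$, normally the empirical law ${\sf P}_n$. Hats denote quantities computed under $\hat{\sf P}$. A *residual* of $j$ on a set $S\not\ni j$ is a form $X_j-b^{\sf T}X_S$ in which $b$ has at most $d$ non-zero entries. A residual $U$ is *separable* if, for every $2d$-sparse linear form $W$ of $X$, there is $\lambda\in\mathbb R$ with
$$\widehat{\rm dep}(U,W-\lambda U)\le3\delta.$$
Its *lower spread* is
$$\underline s(U)=\inf\{s(G):G\in\mathcal F,\ d_K(G,\hat F_U)\le\delta\},\qquad\inf\emptyset=\infty.$$
Starting from $S=\emptyset$, repeat the following steps until $S=[p]$, breaking ties in a fixed way.

1. For each $j\notin S$, let $r_j$ be the infimum of $\underline s(U)$ over the separable residuals of $j$ on $S$. Select a node $j$ minimising $r_j$.
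2. Consider the residuals $U=X_j-b^{\sf T}X_S$ with $\widehat{\rm dep}(U,W)\le3\delta$ for every $2d$-sparse form $W$ of $X_S$. Choose one with the fewest non-zero coefficients, report the support of $b$ as the parents of $j$, and add $j$ to $S$. Report failure if there is no such residual.

The method combines the top-down search of Chen et al. (2019), an independence check like that of DirectLiNGAM (Shimizu et al., 2011), and the lower envelope of Donoho (1988). Its analysis uses the distance $\|{\sf P}-\hat{\sf P}\|$, defined as the largest difference in probability over wedges that depend on at most $3d+1$ coordinates.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for every law ${\sf P}$ on $\mathbb R^p$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\|{\sf P}_n-{\sf P}\|\le\delta_n:=C_0\left\{\frac{d\log(ep/d)+\log(1/\alpha)}n\right\}^{1/2}.$$
*Moreover, $|\widehat{\rm dep}-{\rm dep}|\le3\|\hat{\sf P}-{\sf P}\|$ for any two linear forms that together involve at most $3d+1$ coordinates.*

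## 4 Uniformly consistent DAG selection

For $0<\beta\le1$, let $\mathcal M(p,d,\beta,\tau)$ be the class of models satisfying (1) and (2) with
$$|{\rm pa}^*(j)|\le d,\qquad |B_{jk}|\ge\beta\ \text{ for }k\in{\rm pa}^*(j),\qquad 1+\sum_lB_{lk}^2\le\tau,$$
for all $j$ and $k$. Put $\Delta=\min(\beta^2,\beta/\sqrt\tau)$.

**Theorem 3.** *Let $s$ be robust. There is $\kappa>0$, depending only on $s$ and $\beta$, and only on $s$ if $s$ is regular, such that the following holds for every ${\sf P}\in\mathcal M(p,d,\beta,\tau)$. Whenever $\|\hat{\sf P}-{\sf P}\|\le\delta\le\kappa\Delta$, the method returns $\gamma^*$. In particular, with $\hat{\sf P}={\sf P}_n$ and $\delta=\delta_n$, it returns $\gamma^*$ with probability at least $1-\alpha$ provided that*
$$n\ge(C_0/\kappa)^2\max(\beta^{-4},\tau\beta^{-2})\{d\log(ep/d)+\log(1/\alpha)\}.\tag{3}$$

The method does not use $\beta$, $\tau$ or the common spread. It also tolerates contamination. If an adversary replaces a fraction $\eta\le\kappa\Delta/2$ of the observations, the empirical law moves by at most $\eta$. The conclusion then holds with $\delta=\delta_n+\eta$ and four times the sample size.

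Daskalakis et al. (2025) introduced $\tau$ and proved that a sample size of order (3) suffices for Gaussian errors of equal variance. Those models satisfy (2) for every $s$. Thus, for the IQR and the MAD, Theorem 3 removes the Gaussian assumption at the cost of an absolute constant. They also gave a lower bound, a version of which we record with an explicit range of validity.

**Proposition 1.** *Let $p\ge6$, $d\ge2$ and $\tau\ge5$. Every procedure has worst-case error probability at least*
$$1-(n\Delta^2+\log2)/\log\lfloor p/3\rfloor$$
*over the Gaussian members of $\mathcal M(p,d,\beta,\tau)$. Two such members with different DAGs lie within total variation distance $\Delta$.*

In this range, for regular $s$, the order $\Delta$ of the tolerance in Theorem 3 cannot be improved. If also $p\ge15$ and $\alpha<1/2$ is fixed, then (3) is optimal up to a factor $d$. Gaussian errors are therefore least favourable up to a constant when $d$ is bounded.

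Theorem 3 also gives a Bayesian guarantee, on average over the prior, that needs no condition on the prior for the error shapes.

**Corollary 1.** *Let $s$ be robust, and draw the true model from any prior on a standard Borel family of models in $\mathcal M(p,d,\beta,\tau)$. If (3) holds, the corresponding posterior satisfies ${\sf E}\{1-\pi(\gamma^*\mid D_n)\}\le2\alpha$.*

Robustness is necessary for stable identification, already with two variables.

**Theorem 4.** *For a measure of spread $s$, the following are equivalent.*

*(a) $s$ is robust.*

*(b) For all $\beta$ and $\tau$, the distance $\|{\sf P}-{\sf P}'\|$ is bounded away from zero over pairs in $\mathcal M(2,1,\beta,\tau)$ with different DAGs.*

*If $\mathcal F$ contains only unimodal laws, they are also equivalent to the following.*

*(c) For all $\beta$ and $\tau$, some estimator of the DAG is uniformly consistent on $\mathcal M(2,1,\beta,\tau)$.*

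Finally, equality of spreads is needed only where non-Gaussianity is of no help. Let ${\rm ng}(Z)$ be the Kolmogorov distance from the law of $Z$ to the family of non-degenerate normal laws. For given $M\ge1$ and $\zeta>0$, replace (2) by
$$s(\epsilon_j)\le Ms(\epsilon_k)\ \text{ for all }j,k,\qquad s(\epsilon_j)=s(\epsilon_k)\ \text{ if }{\rm ng}(\epsilon_j),{\rm ng}(\epsilon_k)<\zeta.\tag{4}$$
Add a priority rule to step 1. With $r=\min_jr_j$, if some node has a separable residual $U$ with $\underline s(U)\le Mr$ and $\widehat{\rm ng}(U)\ge\zeta/2$, select such a node instead.

**Theorem 5.** *With this rule, Theorem 3 holds under (4) in place of (2), with $\kappa$ depending additionally on $M$ and $\zeta$.*

In particular, a linear non-Gaussian acyclic model can be learned at the rate (3), without moment assumptions, if its errors have comparable positive IQRs and stay a fixed distance from normality.

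## 5 Discussion

Equal variance is one of many restrictions on spread that identify a linear causal model. The choice among them determines whether identification comes with a uniform guarantee. Equal IQRs impose the same number of equality constraints as equal variances, and the two assumptions coincide for Gaussian errors. Only the former gives a sample size that is valid for all error laws.

Several questions remain. Our method searches over all sparse linear forms, and we have neither implemented it nor bounded its running time. The constant $\kappa$ comes from a compactness argument and is not explicit. The factor $d$ between the bounds remains for our class, and we have proved that (c) implies (a) in Theorem 4 only for unimodal classes. Like equal variances, equal spreads presuppose meaningful common units for the variables.

# Appendix

Throughout, $c$ and $C$ denote positive constants whose values may change. We use the Darmois–Skitovich theorem in the following form (Kagan et al., 1973). If two linear forms in two independent variables are independent, and all four coefficients are non-zero, then both variables are normal.

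## A Proof of Theorem 1

Let the two models have matrices $B$ and $\tilde B$ and common spreads $\sigma\ge\tilde\sigma$. Realise their errors as $\epsilon=(I-B)X$ and $\tilde\epsilon=(I-\tilde B)X$. Suppose that $B\ne\tilde B$. In a causal order of the second model, let $j$ be the first node at which the rows differ, and let $S$ be the set of earlier nodes.

The set $S$ contains the parents of its members in both models, so it contains no descendant of $j$. Hence $W=\sum_k(B_{jk}-\tilde B_{jk})X_k$ is independent of $\epsilon_j$. It is non-degenerate, and $\tilde\epsilon_j=\epsilon_j+W$. As $W$ is a linear form in $\tilde\epsilon$, there is $\lambda$ such that
$$W-\lambda\tilde\epsilon_j=(1-\lambda)W-\lambda\epsilon_j$$
is independent of $\tilde\epsilon_j$.

If $\lambda=0$, then $\epsilon_j=\tilde\epsilon_j-W$ is a difference of independent variables. The characteristic functions then satisfy $|\phi_{\epsilon_j}|=|\phi_{\epsilon_j}||\phi_W|^2$, which makes $W$ degenerate. Exchanging $W$ and $\epsilon_j$ excludes $\lambda=1$. Thus $\epsilon_j$ and $W$ are normal. On normal laws, $s$ is proportional to the standard deviation, so $\tilde\sigma=s(\epsilon_j+W)>\sigma$. This is a contradiction. ∎

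## B Proof of Theorem 2

Part (c) of the next lemma is a form of the Kolmogorov–Rogozin–Esseen inequality (Esseen, 1968).

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for independent $Y,Z,Z_1,\dots,Z_k$ and real $a$, the following hold.*

*(a) The value $v(Z)$ lies between $\frac13{\sf E}\min\{(Z-Z')^2,1\}$ and ${\sf E}\min\{(Z-Z')^2,1\}$. Also,*
$$\min(1,a^2)v(Z)\le v(aZ)\le\max(1,a^2)v(Z),\qquad |v(Y)-v(Z)|\le4d_K(Y,Z).$$

*(b) $v(Y+Z)\ge v(Y)+c_0\{1-v(Y)\}^3v(Z)$.*

*(c) $1-v(\sum_iZ_i)\le\{1+2c_0\sum_iv(Z_i)\}^{-1/2}$.*

*Proof.* The first two claims in (a) follow from the concavity and monotonicity of $1-e^{-t}$. The last follows by replacing one copy at a time, since $e^{-t^2/2}$ has total variation $2$.

For (b), let $z\neq0$ and $\varepsilon>0$. If $1-\cos(Nz)\le\varepsilon^2\min(z^2,1)$, then $N$ lies within $3\varepsilon\min(1,1/|z|)$ of $(2\pi/z)\mathbb Z$. Since $\sum_i\varphi(t+2\pi i/z)\le C(1+|z|)$ for all $t$, this event has probability at most $C_1\varepsilon$.

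Put $J=1-v(Y)={\sf E}|\phi_Y(N)|^2$ and $\varepsilon=J/(2C_1)$. Then
$${\sf E}\big[|\phi_Y(N)|^2\{1-\cos(Nz)\}\big]\ge\varepsilon^2\min(z^2,1)J/2.$$
Averaging over $z=Z-Z'$ turns the left side into $v(Y+Z)-v(Y)$, which proves (b).

Part (b) implies $\{1-v(Y+Z)\}^{-2}\ge J^{-2}+2c_0v(Z)$. Induction gives (c). ∎

Write $\nabla D(q;a,b)=D(q+a+b)-D(q+a)-D(q+b)+D(q)$.

**Lemma 4.** *Let $D$ be bounded and $0<\theta\le1/2$. Suppose that $|\nabla D(q;a,b)|\le\varepsilon$ for $|q|\le R+3$ and $a,b\in[0,\theta]$. Then, for $|q|\le R$ and $|\theta t|\le2$,*
$$\big|D(q+\theta t)-D(q)-t\{D(q+\theta)-D(q)\}\big|\le C\varepsilon(1+t^2).$$

*Proof.* The remainder $r(t)$ on the left vanishes at $0$ and $1$. Each $t\in[0,1]$ is the midpoint of a subinterval of $[0,1]$ with an endpoint at $0$ or $1$. Hence $\sup_{[0,1]}|r|\le(\sup_{[0,1]}|r|+\varepsilon)/2$, and $|r|\le\varepsilon$ there. The same argument applies on each step of length $\theta$. The increments of $D$ over consecutive steps differ by at most $\varepsilon$, and summing gives the general case. ∎

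We now prove the theorem. We suppress $m$, take it large, and pass to subsequences freely. Write $v=v(W)$, $\mu=1-\lambda$, $V=W-\lambda U$ and $\delta={\rm dep}(U,V)=o(v)$. By Lemma 3(b), both $v(\xi)$ and $v(W)$ are at most $v(U)\le1-c$.

**Step 1: the range of $\lambda$.** We have $\xi=\mu U-V$, $W=\lambda U+V$ and $V=\mu W-\lambda\xi$. Since half-planes are wedges,
$$\xi\approx\mu\xi+\mu W-V,\qquad W\approx\lambda W+\lambda\xi+\mu W-\lambda\xi.\tag{5}$$
Here $\approx$ means Kolmogorov distance at most $\delta$, and all terms on each right side are independent copies.

A relation $Y\approx aY+Z+(\text{other terms})$ can be iterated $k$ times with total error $k\delta$, because scaling and convolution do not increase $d_K$. Lemma 3 then gives, for every $h>0$,
$$1-v(Y/h)\le4k\delta+\Big\{1+2c_0\sum_{i=0}^{k-1}v(a^iZ/h)\Big\}^{-1/2}.\tag{6}$$

Take $Y=\xi$, $a=\mu$, $Z=\mu W$, $h=1$ and $k=\lceil K_0/v\rceil$, with $K_0$ fixed. Since $k\delta\to0$, we obtain $K_0\min(1,\mu^{2k})\le C$, where $C$ does not depend on $K_0$. Choosing $K_0=2C$ gives $|\mu|\le2^{-1/(2k)}\le1-cv$. The same argument with $Y=W$, $a=\lambda$, $Z=\lambda\xi$ and a large fixed $k$ gives $|\lambda|\le1-c$. Thus
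$$cv\le\lambda\le1-c.\tag{7}$$

**Step 2: proof of (i).** Here $\lambda$ and $\mu$ are bounded away from zero. By (5) and Lemma 3, for $i\ge0$,
$$v(\lambda^iW)+4\delta\ge v(\lambda^{i+1}W)+c\,v(\lambda^{i+1}\xi).$$
Summing over $i<k$ gives $v(\lambda^k\xi)\le C(1/k+\delta)$. The first relation in (5) gives $v(\lambda^k\mu W)\le v(\lambda^k\xi)+4\delta$. As $k$ is arbitrary, $\xi-\xi'$ and $W-W'$ are tight. So are $\xi$ and $W$ after centring at medians.

Their weak limits are independent, and they are non-degenerate because $v(\cdot)$ is weakly continuous. The limits of $U$ and $V$ are independent, and $\lambda$ converges to a point of $(0,1)$. The Darmois–Skitovich theorem proves (i).

**Step 3: the normal limit when $v\to0$.** From (5), $v+4\delta\ge v(\lambda\xi)\ge c\lambda^2$, so $\lambda\to0$. Apply (6) with
$$Y=W,\quad a=\mu,\quad Z=-\lambda\xi,\quad k=\lfloor1/\lambda\rfloor,\quad h=\sqrt{2v}.$$
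We have $v(W/h)\le1/2$ and $\mu^i\ge1/3$ for $i<k$, while $k\delta\to0$ by (7). Therefore
$$c\min(1,\lambda^2/h^2)\le v(\lambda\xi/h)\le C\lambda.$$
It follows that $\lambda\asymp v$ and $v(\sqrt\lambda\,\xi)\le C\lambda$.

Put $\theta=\sqrt\lambda$ and $\rho=\sqrt{1-\lambda}$. Let $x$ and $y$ be $\xi$ and $\rho W/\theta$, centred at medians, and set
$$u=\rho x+\theta y,\qquad w=\rho y-\theta x=(y-\theta u)/\rho.$$
Up to shifts, $u=\rho U$ and $w=V/\theta$. Thus ${\rm dep}(u,w)=o(\theta^2)$, and integration by parts gives
$$|{\rm cov}\{f(u),g(w)\}|\le o(\theta^2)\,{\rm TV}(f)\,{\rm TV}(g),\tag{8}$$
where ${\rm TV}$ denotes the total variation of a function.

Let $\bar z$ be $z$ clipped to $[-1/\theta,1/\theta]$. Since $v(\theta x)$ and $v(\theta y)$ are $O(\theta^2)$, Lemma 3(a) and the weak symmetrisation inequality give
$${\sf E}\bar x^2+{\sf E}\bar y^2\le C.\tag{9}$$
In particular, $x$ and $y$ are tight, and each exceeds $1/\theta$ in magnitude with probability $O(\theta^2)$. For bounded $f$ and $g$ with two bounded derivatives, Taylor's theorem therefore yields
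$$f(u)=f(x)+\theta\bar yf'(x)+r_1,\qquad g(w)=g(y)-\theta\bar xg'(y)+r_2,\tag{10}$$
with ${\sf E}|r_1|+{\sf E}|r_2|=O(\theta^2)$.

Suppose that $f$ and $g$ also have bounded variation. Insert (10) in (8), divide by $\theta$, and pass to weak limits $x_\infty$ and $y_\infty$. By (9), $\bar x$ and $\bar y$ are uniformly integrable, so
$${\sf E}f'(x_\infty)\,{\rm cov}\{y_\infty,g(y_\infty)\}={\rm cov}\{x_\infty,f(x_\infty)\}\,{\sf E}g'(y_\infty).$$
Taking $g=\tanh$ gives ${\rm cov}\{x_\infty,f(x_\infty)\}=\sigma^2{\sf E}f'(x_\infty)$ for a constant $\sigma^2$. Taking also $f=\tanh$ shows that $\sigma^2>0$, because $x_\infty$ is non-degenerate. This identity, for all smooth compactly supported $f$, is Stein's characterisation of the normal laws with variance $\sigma^2$ (Chen et al., 2011). Taking $f=\tanh$ and varying $g$ gives the same identity for $y_\infty$.

Divide $x$ and $y$ by $\sigma$ and shift them so that both converge to $N$. By the intermediate value theorem, we can choose the shift of $y$ so that ${\sf E}\bar y=0$. Statements (8)–(10) remain valid, and ${\sf E}\bar x\to0$.

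**Step 4: uniform integrability of $\bar y^2$.** Fix a smooth non-zero $f\ge0$ supported in $[-2,-1]$, and let $\ell(t)={\sf E}f(\rho x+t)$. Then $\ell$ and $\ell'$ converge uniformly to $\int f(z)\varphi(z-t)\,dz$ and its derivative. That derivative is negative for $t\ge0$. Hence
$$\ell(0)-\ell(t)\ge c\min(t,1),\qquad t\ge0.$$

Fix $R\ge2$ and put $g(z)=\min\{(z-R)_+,1/\theta\}$. Constants in this step do not depend on $R$. By (9), both ${\sf E}g(y)$ and ${\sf P}(y>R-1)$ are at most $C/R$.

The function $g$ is non-decreasing, $1$-Lipschitz, and constant beyond $R+1/\theta$. The two formulas for $w$ thus give, for small $\theta$,
$$g(w)\le g(y)+C\theta\,1(y>R-1)\quad\text{if }f(u)\ne0,$$
$$g(w)\ge g(y)-C\theta(1+|\bar x|)\,1(y>R)\quad\text{if }|x|\le1/\theta.$$
The first inequality implies
$${\sf E}\{f(u)g(w)\}\le{\sf E}\{\ell(\theta y)g(y)\}+C\theta/R\le\ell(0){\sf E}g(y)-c\theta\,{\sf E}\{\bar yg(y)\}+C\theta/R.$$
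The second, with the independence of $x$ and $y$, implies ${\sf E}g(w)\ge{\sf E}g(y)-C\theta/R$. Also ${\sf E}f(u)={\sf E}\ell(\theta y)\ge\ell(0)-C\theta$, so
$${\sf E}f(u)\,{\sf E}g(w)\ge\ell(0){\sf E}g(y)-C\theta/R.$$

By (8), the covariance of $f(u)$ and $g(w)$ is $o(\theta)$. Therefore ${\sf E}\{\bar yg(y)\}\le C/R+o(1)$. Since $g(y)\ge\bar y/2$ when $y>2R$, this controls the upper tail of $\bar y$. Changing the signs of $x$ and $y$ controls the lower tail. Thus $\bar y^2$ is uniformly integrable, and
$${\sf E}\bar y^2\to1,\qquad{\sf P}(|y|>1/\theta)=o(\theta^2).\tag{11}$$

**Step 5: symmetry and anti-concentration.** Call an independent pair $(x,y)$ *admissible* if it has three properties: both variables converge to $N$, the bound (9) holds, and the joint distribution function of $(\rho x+\theta y,\rho y-\theta x)$ is uniformly within $o(\theta^2)$ of the product of its marginals. Then (8) and (10) hold as well.

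Our pair is admissible. So are $(y,-x)$ and independent versions of $(u,-w)$ and $(w,u)$. Indeed, $u$ and $w$ inherit the limit and the bound (9). Moreover, $x=\rho u-\theta w$ and $y=\rho w+\theta u$, and quadrants in $(x,y)$ are wedges in $(u,w)$. For these four pairs, the first rotated variable has the law of $u$, $w$, $x$ and $y$, respectively, up to $o(\theta^2)$ in $d_K$. This step and the next use only admissibility, so their conclusions apply to all four variables.

With $g=\tanh$, (8) and (10) give, uniformly in $q$,
$${\rm cov}\{F_{\rho x}(q-\theta y),g(y)\}=\theta\,{\rm cov}\{1(u\le q),\bar xg'(y)\}+O(\theta^2).\tag{12}$$
The right side is $O(\theta)$. The left side equals
$$\tfrac12{\sf E}\big[\{F_{\rho x}(q-\theta y)-F_{\rho x}(q-\theta y')\}\{g(y)-g(y')\}\big],$$
and the integrand is non-positive. Restricting to $y>1$ and $y'<-1$ shows that $F_{\rho x}(q+\theta)-F_{\rho x}(q-\theta)=O(\theta)$. Consequently,
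$$Q(z,\theta)\le C\theta,\qquad z\in\{x,y,u,w\}.\tag{13}$$

**Step 6: second differences.** Let $\omega(R)$ be the supremum of $|\nabla F_z(q;a,b)|$ over these four variables, $|q|\le R$ and $a,b\in[0,\theta]$. By (13), $\omega(R)\le C\theta$. Put $\omega_+=\omega(R+4\theta)$. The estimates below are uniform for $R$ in any bounded set, $|q|\le R$, $a\in[0,\theta]$ and $t\in[0,1]$.

Let $I=(q,q+a]$, $A(z)={\sf P}(\rho x\in I+\theta z)$ and $A_0(z)=A(z)-A(0)$. On $[-1,1]$, the function $A$ has supremum and total variation $O(\theta)$. Also $|A_0|\le4\omega_+$ there, because $A_0(z)$ splits into four second differences with steps at most $\theta$.

Fix a smooth symmetric probability density $K$ supported in $[-1,1]$, and set $\psi(z)=K(z-t)/\varphi(z)$. Then
$${\sf E}\psi(y)=1+o(1),\qquad{\sf E}\psi'(y)=t+o(1),\qquad{\sf E}\psi(w)={\sf E}\psi(y)+o(\theta).$$
The first two statements follow from weak convergence and $\int\psi'\varphi=\int zK(z-t)\,dz=t$. The third follows from (10) and ${\sf E}\bar x\to0$.

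The event $u\in I+\theta t$ has probability $O(\theta)$. On it, $w=(y-\theta u)/\rho$ gives $\psi(w)=\psi(y)-\theta q\psi'(y)+O(\theta^2)$. Applying (8) to this event and $\psi(w)$ yields
$${\sf P}(u\in I+\theta t)\,{\sf E}\psi(y)={\sf E}\big[A(t-y)\{\psi(y)-\theta q\psi'(y)\}\big]+o(\theta^2).$$
Hence
$$\{{\sf P}(u\in I+\theta t)-A(0)\}\,{\sf E}\psi(y)={\sf E}\{A_0(t-y)\psi(y)\}-\theta tqA(0)+o(\omega_+)+o(\theta^2).\tag{14}$$

Let $F^\circ$ be absolutely continuous, with derivative converging uniformly to $\varphi$ on $[-3,3]$. Put $\varepsilon_0=\sup_{[-3,3]}|F_y-F^\circ|$. In the expectation on the right of (14), replacing $F_y$ by $F^\circ$ costs $O(\theta\varepsilon_0)$, by integration by parts. Replacing $F^\circ$ by $\Phi$ then costs $o(\omega_+)$. The resulting integral is $\int A_0(-z)K(z)\,dz$, which is $O(\omega_+)$ and does not depend on $t$. Divide (14) by ${\sf E}\psi(y)$ and subtract the case $t=0$. This gives
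$$\nabla F_u(q;a,\theta t)=-\theta tqA(0)+O(\theta\varepsilon_0)+o(\omega_+)+o(\theta^2).\tag{15}$$

We apply (15) twice. First take $F^\circ=\Phi$, so that $\varepsilon_0=o(1)$. This gives $\omega(R)=o(\theta)$ for every $R$.

Let $p_x(q)=\{F_x(q+\theta)-F_x(q)\}/\theta$. By Lemma 4,
$$\{F_{\rho x}(q-\theta y)-F_{\rho x}(q)\}/\theta=-y\,p_x(q/\rho)+o(1)$$
uniformly for bounded $q$ and $y$. By (13), the left side is always bounded in magnitude by $C(1+|\bar y|)$, which is uniformly integrable. Dividing (12) by $\theta$ therefore gives
$$-p_x(q/\rho)\,{\sf E}\{Ng(N)\}=-\varphi(q)\,{\sf E}g'(N)+o(1).$$
Since ${\sf E}\{Ng(N)\}={\sf E}g'(N)>0$, we have $p_x\to\varphi$ locally uniformly. The same holds for $y$, $u$ and $w$.

Now take $F^\circ$ to be the linear interpolant of $F_y$ on $\theta\mathbb Z$, using the reflected interpolant when the second variable of the pair is $-x$ or $-w$. Its derivative converges to $\varphi$, and $\varepsilon_0=o(\theta)$ by Lemma 4. Equation (15) gives
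$$\omega(R)\le C\theta^2+\tfrac12\omega(R+4\theta),$$
uniformly for bounded $R$. Iterating $\lfloor1/(4\theta)\rfloor$ times shows that $\omega(R)=O(\theta^2)$ for every $R$.

Insert this bound and $A(0)=a\varphi(q)+o(\theta)$ in (15). For all four variables,
$$\nabla F_z(q;a,b)=-abq\varphi(q)+o(\theta^2)=\nabla\Phi(q;a,b)+o(\theta^2).$$
Thus $D=F_x-\Phi$ satisfies, locally uniformly in $q$ and uniformly in $a,b\in[0,\theta]$,
$$\nabla D(q;a,b)=o(\theta^2),\qquad D(q+\theta)-D(q)=o(\theta).\tag{16}$$

**Step 7: proof of (ii).** On the cells of $\theta\mathbb Z$ that meet $[-R,R]$, let $H$ be $\Phi$ plus the linear interpolant of $D$. Elsewhere let $H=F_x$. By (16) and Lemma 4, $H$ is eventually a distribution function, and on $[-R,R]$ we have $H'\to\varphi$ and $F_x-H=o(\theta^2)$.

For $|q|\le R$, define $T$ by $q+\theta T=(q-\theta\bar y)/\rho$. Then $|\theta T|\le2$ and ${\sf E}T=\theta q/2+o(\theta)$. By Step 4, $T^2$ is uniformly integrable and ${\sf E}T^2\to1$. By (11),
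$$F_u(q)={\sf E}\Phi(q+\theta T)+{\sf E}D(q+\theta T)+o(\theta^2).$$
Taylor's theorem gives
$${\sf E}\Phi(q+\theta T)=\Phi(q)+\tfrac12\theta^2\{q\varphi(q)+\varphi'(q)\}+o(\theta^2)=\Phi(q)+o(\theta^2).$$
Lemma 4 and (16) give ${\sf E}D(q+\theta T)=D(q)+o(\theta^2)$. Hence $F_u-F_x=o(\theta^2)$ uniformly on $[-R,R]$. As $\theta^2\asymp v$, this proves (ii). ∎

## C Proofs of the DAG selection results

**Proof of Lemma 1.** Suppose that the IQR is $1$. The closed interquartile interval has probability at least $1/2$. Any shorter interval ends before the upper quartile or starts after the lower one, so it has probability at most $3/4$.

Suppose that the MAD is $1$. Then $Q(Z,2)\ge1/2$. An interval of probability above $1/2$ contains the median and so has length at least $1$. Thus (R1) holds for both measures with $L=4$.

In (R3), take $L$ large, so that $H'$ lies between two positive absolute constants on $[-2,2]$. The quartiles and median of $F$ are then within $C\varepsilon$ of those of $H$. The distribution functions of the absolute deviations from the medians consequently differ by at most $C\varepsilon$ on $[0,1]$. The one for $H$ has slope bounded below and crosses $1/2$ near $\Phi^{-1}(3/4)$, so the MADs also differ by at most $C\varepsilon$. The same holds for $G$, and $C$ is absolute. This proves (R3). ∎

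**Proof of Lemma 2.** Put $k=\min(p,3d+1)$. By Sauer's lemma, the wedges in question pick out at most $\binom pk\{en/(k+1)\}^{2k+2}$ subsets of any $n>k$ points. Their Vapnik–Chervonenkis dimension is therefore $O\{d\log(ep/d)\}$. For a class of dimension $\nu$, the expected uniform deviation is at most $C\sqrt{\nu/n}$ (Devroye and Lugosi, 2001, Chapters 3–4). The bounded differences inequality gives the first claim.

For the second, the joint probability of a wedge changes by at most $\|\hat{\sf P}-{\sf P}\|$. Sections of a planar wedge are intervals, and the event that a linear form lies in an interval is a wedge. Replacing each marginal in the product measure thus costs at most the same amount. ∎

By (R1) and Lemma 3(a), there are constants $c_1,c(M)\in(0,1]$, depending on $s$, such that
$$s(Z)\ge1\ \Rightarrow\ v(Z)\ge c_1,\qquad s(Z)\le M\ \Rightarrow\ v(Z)\le1-c(M).\tag{17}$$

**Lemma 5.** *Let $s$ be robust and $M,\zeta,v_0>0$. There is $\kappa_1\in(0,1]$ with the following property. Let $\xi$ and $W$ be independent, with $s(\xi)=1$ and $v=v(W)\ge v_0$, and put $U=\xi+W$. Suppose that, for some $\lambda\in\mathbb R$ and $G\in\mathcal F$,*
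$${\rm dep}(U,W-\lambda U)\le\kappa_1v,\qquad d_K(G,F_U)\le\kappa_1v,\qquad s(G)\le M.$$
*Then $s(G)\ge1+\kappa_1v$ and ${\rm ng}(\xi),{\rm ng}(U)<\zeta$. If $s$ is regular, $\kappa_1$ can be chosen independently of $v_0$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\kappa_1\to0$, in which $v$ may tend to zero only if $s$ is regular. We may assume that $v$ converges. By (17) and Lemma 3(a), Theorem 2 applies. In both of its cases, ${\rm ng}(\xi)$ and ${\rm ng}(U)$ tend to zero along a subsequence.

In case (i), (R2) shows that $s(G)=s(G)/s(\xi)$ converges to the ratio of the limiting standard deviations of $U$ and $\xi$, which exceeds $1$.

In case (ii), transform $G$ by the affine map that takes $U$ to $u_m$. Applying (R3) to this law and $F_{x_m}$ gives $\sqrt{1-\lambda}\,s(G)=1+o(v)$. Hence $s(G)=1+\lambda/2+o(v)\ge1+cv$. Both cases contradict the choice of the sequence. ∎

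**Proof of Theorem 3.** Rescale so that the common spread is $1$. Assume inductively that $S$ contains the parents of its members. Call $j\notin S$ *ready* if ${\rm pa}^*(j)\subseteq S$. A ready node exists. Every residual of any $j\notin S$ has the form
$$U=\epsilon_j+W,\qquad W=\sum_kB_{jk}X_k-b^{\sf T}X_S,\tag{18}$$
where $W$ is $2d$-sparse and independent of $\epsilon_j$.

*Selection of the node.* If $j$ is ready, then $\epsilon_j$ is a residual. Any linear form of $X$, minus a suitable multiple of $\epsilon_j$, is independent of $\epsilon_j$. By Lemma 2, $\epsilon_j$ is separable. Also $\underline s(\epsilon_j)\le s(\epsilon_j)$, so $r_j\le1$.

If $j$ is not ready, let $k$ be its last parent outside $S$ in a true causal order. Neither $X_S$ nor the other parents of $j$ involve $\epsilon_k$. The coefficient of $\epsilon_k$ in $W$ is therefore $B_{jk}$, and Lemma 3 and (17) give $v(W)\ge c_1\beta^2$.

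If $U$ is separable, then ${\rm dep}(U,W-\lambda U)\le6\delta$ for some $\lambda$. Every $G$ in the definition of $\underline s(U)$ has $d_K(G,F_U)\le2\delta$. Apply Lemma 5 with $M=2$, $\zeta=1$ and $v_0=c_1\beta^2$. For $\kappa\le\kappa_1c_1/6$, it gives $r_j\ge1+\kappa_1c_1\beta^2$. Hence step 1 selects a ready node.

*Selection of its parents.* The true residual passes step 2, because $\epsilon_j$ is independent of $X_S$. It remains to show that a residual omitting a parent $k$ fails.

Now $W$ in (18) is a form of $X_S$. Write $W=a^{\sf T}\epsilon=a^{\sf T}(I-B)X$. Comparing coefficients of $X_k$ gives $B_{jk}=a_k-\sum_lB_{lk}a_l$. By the Cauchy–Schwarz inequality, $\|a\|_2\ge\beta/\sqrt\tau$.

Lemma 3 and (17) give $v(W/\|a\|_2)\ge c$. Hence ${\sf P}(|W-W'|>c_2\|a\|_2)\ge c_2$ for some $c_2>0$. Let $t_1$ and $t_2$ be the quantiles of $W$ at levels $c_2/8$ and $1-c_2/8$. The events $W\le t_1$ and $W\ge t_2$ each have probability at least $c_2/8$. Also ${\sf P}(|W-W'|>t_2-t_1)\le c_2/2$, so $t_2-t_1\ge c_2\|a\|_2$.

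By (R1), some half-open interval $(t-t_2,t-t_1]$ has $\epsilon_j$-probability at least $c\min(1,\|a\|_2)\ge c\beta/\sqrt\tau$. Therefore
$$\frac{16}{c_2}\,{\rm dep}(U,W)\ge{\sf P}(U\le t\mid W\le t_1)-{\sf P}(U\le t\mid W\ge t_2)\ge c\beta/\sqrt\tau.$$
For small $\kappa$ this gives ${\rm dep}(U,W)>6\delta$, so $U$ fails step 2. The smallest passing support is thus ${\rm pa}^*(j)$, which completes the induction. The sample size bound follows from Lemma 2. ∎

**Proof of Proposition 1.** Take standard normal errors on three nodes. Reversing a single edge with coefficient $\beta$, in an otherwise empty graph, gives Kullback–Leibler divergence $\beta^4/2$.

Next put $t=\sqrt{\tau-2}$, $X_1=\epsilon_1$ and $X_2=tX_1+\epsilon_2$. Compare
$$X_3=\beta X_1+X_2+\epsilon_3\qquad\text{with}\qquad X_3=(1+\beta/t)X_2+\epsilon_3.$$
Both models satisfy the coefficient conditions. The conditional means differ by $\beta\epsilon_2/t$, so the divergence is $\beta^2/(2t^2)\le\beta^2/\tau$.

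One of these two pairs therefore has divergence at most $\Delta^2$. Form a base model from $\lfloor p/3\rfloor$ independent copies of one member of that pair, leaving any remaining nodes isolated. Form one alternative for each copy by switching it to the other member. Fano's inequality gives the first claim, and Pinsker's inequality gives the second. ∎

**Proof of Corollary 1.** Let ${\sf P}$ be the true model and ${\sf P}'$ a posterior draw. The pairs $({\sf P},D_n)$ and $({\sf P}',D_n)$ have the same law. By Lemma 2, both models are within $\delta_n$ of ${\sf P}_n$ with probability at least $1-2\alpha$. On that event, Theorem 3 shows that both DAGs equal the output of the method. ∎

**Proof of Theorem 4.** Assume (a). Theorem 3 gives (c). It also gives (b): if $\|{\sf P}-{\sf P}'\|\le\kappa\Delta$, the method run on $\hat{\sf P}={\sf P}$ with $\delta=\kappa\Delta$ must return both DAGs.

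Now suppose that $s$ is not robust, and normalise it so that $s(\Phi)=1$. We construct pairs of models with different DAGs, for fixed $\beta$ and $\tau$, whose distance tends to zero. If $\mathcal F$ is unimodal, their total variation distance will also tend to zero, which rules out (c). After passing to a subsequence, one of three cases occurs.

*Case 1: the second bound in (R1) fails.* There are $Z_m\to0$ in probability with $s(Z_m)=1$. Take $N$ independent of $Z_m$. The laws of $(Z_m,N)$ and $(Z_m,Z_m+N)$ differ in total variation by at most ${\sf E}\min(1,|Z_m|)\to0$.

*Case 2: the first bound in (R1) fails.* There are $Z_m$ with $s(Z_m)=1$ and $Q(Z_m,h)\to0$ for every $h$. Compare $(N,Z_m)$ with $(N,N+Z_m)$. Conditioning on $N$ bounds their distance by $2{\sf E}Q(Z_m,|N|)\to0$. For a unimodal law, a shift by $h$ changes the probability of any set by at most $2Q(Z_m,|h|)$. The same bound then holds in total variation.

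*Case 3: (R1) holds and (R2) fails.* There are $F_m\in\mathcal F$ converging weakly to $\Phi$ with $s_m=s(F_m)\to s_\infty\neq1$. By (R1), $0<s_\infty<\infty$. Define $b>0$ by $1+b^2=\max(s_m,1/s_m)$. The Gaussian model $X_1=N_1$, $X_2=bX_1+N_2$ has the same law as
$$X_2=\sqrt{1+b^2}\,N_2,\qquad X_1=\frac b{1+b^2}X_2+\frac{N_1}{\sqrt{1+b^2}}.$$
In this representation, replace the law of $N_1$ by $F_m$ if $s_\infty>1$, and that of $N_2$ if $s_\infty<1$. The spreads become equal, and all coefficients stay bounded away from $0$ and $\infty$. The law of $X$ moves by at most $2d_K(F_m,\Phi)\to0$ on wedges.

If the $F_m$ are unimodal, they are convex on one side of a mode and concave on the other. Along a subsequence on which the modes converge in $[-\infty,\infty]$, their derivatives therefore converge to $\varphi$ almost everywhere. Scheffé's argument gives convergence in total variation. ∎

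**Proof of Theorem 5.** Rescale so that all spreads lie in $[1,M]$. The analysis of step 2 is unchanged, except that its constants depend on $M$. As before, a ready node $i$ has the separable residual $\epsilon_i$, and
$$r\le r_i\le\underline s(\epsilon_i)\le s(\epsilon_i)\le M.$$

Suppose that $j$ is not ready and has a separable residual $U$ with $\underline s(U)\le M^2+1$. Divide (18) by $s(\epsilon_j)$, and apply Lemma 5 with parameters $M^2+2$, $\zeta/4$ and $c_1\beta^2/M^2$. Choose $\kappa$ small enough for that lemma and at most $\zeta/4$. Then
$$\underline s(U)\ge s(\epsilon_j)(1+\kappa_1c_1\beta^2/M^2),\qquad{\rm ng}(\epsilon_j)<\zeta,\qquad\widehat{\rm ng}(U)<\zeta/2.\tag{19}$$
Since $Mr\le M^2$, the priority rule can select only a ready node.

Suppose finally that the priority rule does not apply and that the minimiser $j$ is not ready. By (19), $r>s(\epsilon_j)\ge1$ and ${\rm ng}(\epsilon_j)<\zeta$. A ready node $i$ has $s(\epsilon_i)\ge r>s(\epsilon_j)$, so (4) forces ${\rm ng}(\epsilon_i)\ge\zeta$. But then $\widehat{\rm ng}(\epsilon_i)\ge\zeta/2$ and $\underline s(\epsilon_i)\le M\le Mr$, so the priority rule does apply. This contradiction shows that the selected node is always ready. ∎
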